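# ACCURACY-OPTIMAL STOPPING CAN REVERSE ONE FIXED TREATMENT EFFECT INFINITELY OFTEN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

As language model calls become cheaper, an optimal annotator buys more of them and its labels improve. The treatment effect computed from those labels can nevertheless change sign. Earlier work obtains $N$ sign cycles from a population that depends on $N$ and whose true effect is exponentially small in $N$. We construct one population with a fixed positive effect, an exactly correct first call contrast, and infinitely many cycles. It has three record types, and two types cannot produce even one reversal. If every record answers correctly with probability at least $1-s$, infinitely many cycles are possible exactly when the true effect is below $\min\{2s,1/2\}$. When the first call contrast must be exact, one reversal and infinitely many again have the same threshold, which we determine asymptotically as $s\to0$ and as $s\to1/2$. Finally, the largest effect that can be reversed at its full size $N$ times has order $s/(1+N(1-2s))$.

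## 1 INTRODUCTION

Suppose a randomized study has its free text outcomes relabeled whenever the price of a language model call falls. The texts and the model stay the same. Each time, the provider uses the stopping rule that best trades accuracy against cost. We ask how often the reported effect can change sign, and how large a true effect is at risk.

The closest result is Theorem 3.1 of Anonymous (2026). For each error bound $s$ and integer $N$, it gives a population and $2N+1$ falling prices at which the optimal effects alternate in sign while accuracy rises. The population is chosen after $N$, its cycles require a true effect below $1/[(N+1)2^N+1]$, and its negative price windows can be very narrow. That paper also observes that a fixed positive effect is reported with the right sign at all sufficiently low prices. It makes no claim of infinitely many reversals for one population.

Reversals can, however, accumulate at a positive price. Along a run of uninformative answers, the value of another call may decrease to a positive limit. As the price approaches that limit, the provider tolerates longer and longer runs. If the two arms lengthen their runs in turn, the contrast moves up and down indefinitely, and errors on other histories can center this oscillation at zero.

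Section 3 carries out this construction with the smallest possible number of types. Section 4 shows that any single reversal can be turned into infinitely many, which leads to the exact range of vulnerable effects. Section 5 determines, up to absolute constants, how large repeated reversals can be, and places them on prescribed price windows. Related work and all proofs are in the appendices.

## 2 A FIXED SAMPLER AND ITS PRICE PATH

We use the model of Anonymous (2026). A *type* consists of a truth $X\in\{0,1\}$ and a response vector $Q$ on a finite alphabet. Each answer carries a semantic label, zero or one. A *population* gives each arm a law on finitely many types, with treatment $D\sim\mathrm{Bernoulli}(1/2)$. Given the arm and the type, the answers $R_1,R_2,\ldots$ are independent with law $Q$. For $0<s<1/2$, let $\mathcal P_s$ be the class of populations in which every type gives a semantically correct answer with probability at least $1-s$. Write $\eta=1-2s$.

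Let $\mathcal F_t=\sigma(D,R_1,\ldots,R_t)$ and $S_t=\mathbb E[X\mid\mathcal F_t]$. The label $G_t$ is the more probable truth. A tie keeps the previous label, with $G_0=0$. A policy is a possibly randomized stopping time $\tau\ge1$ with finite mean. At price $c>0$ the provider maximizes
$$J_c(\tau)=\Pr(G_\tau=X)-c\,\mathbb E(\tau-1).$$
The true and released effects are
$$\delta=\mathbb E[X\mid D=1]-\mathbb E[X\mid D=0],\qquad \Delta_\tau=\mathbb E[G_\tau\mid D=1]-\mathbb E[G_\tau\mid D=0].$$
Define the conditional error and the immediate gain from one call by
$$U_t=\min\{S_t,1-S_t\},\qquad \gamma_t=U_t-\mathbb E[U_{t+1}\mid\mathcal F_t]\ge0.$$
The Bayes label is at least as accurate as the semantic label of a fresh answer. Hence
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le s,\qquad \Pr(G_\tau\ne X)=\mathbb EU_\tau\le\mathbb EU_1\le s.\tag{1}$$

Uniqueness of a policy always means uniqueness up to null events. The next two lemmas collect standard facts (Appendix B).

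**Lemma 2.1** (The price path). *Each price $c$ has an earliest optimal policy $\tau_c$. Denote its effect and accuracy by $\Delta(c)$ and $\mathrm{Acc}(c)$. Then $\tau_c$ is nonincreasing in $c$, $\tau_c=1$ for $c\ge1/2$, and $\Delta$ is right continuous. Outside a countable set of prices, $\tau_c$ is the unique optimum. If two prices have distinct unique optima, the lower price gives strictly higher accuracy. This last statement also holds under a cap $\tau\le T$.*

**Lemma 2.2** (The monotone case; Chow & Robbins, 1961). *Suppose that, almost surely and for all $t$, $\gamma_t\ne c$, and $\gamma_t<c$ implies $\gamma_{t+1}<c$. Then $\tau=\min\{t\ge1:\gamma_t<c\}$ is the unique optimum, and $\tau\wedge T$ is the unique optimum under cap $T$.*

We use three properties of a population.

- It is *cycling* if there are prices $c_0>c_1>c_2>\cdots$, each with a unique optimal policy, such that $(-1)^j\Delta(c_j)>0$ for every $j$. By Lemma 2.1, accuracy then strictly increases at every step.
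- It is *anchored* if $\Delta_1=\delta$.
- It is *shared* if every type occurs in both arms and the law of the type given any nonempty answer history does not depend on $D$. The decoder and $\tau_c$ then ignore treatment, so a provider who never sees $D$ releases the same labels.

## 3 THREE TYPES GIVE INFINITELY MANY REVERSALS

**Theorem 3.1** (Infinitely many cycles in one population). *For every $s\in(0,1/2)$ and every $0<\delta\le s/100$, the class $\mathcal P_s$ contains an anchored cycling population with true effect $\delta$, three types, and five answers. Its alternating prices start at $c_0=1$ and decrease to $c_*=(1-s)/13$.*

The first $2N+1$ prices give the conclusion of Anonymous (2026, Theorem 3.1) for all $N$ at once. That construction has eight types and six answers across its two arms.

**The population.** Answer $C$ has semantic label one, and $A,B_0,B_1,E$ have semantic label zero. Put $\theta=s-2\epsilon$ and $s'=s/(1+8\delta)$, where $\epsilon>0$ and $r\in(0,1)$ are chosen in Appendix C. In each row, the remaining probability goes to $A$.

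| type | $X$ | control mass | treatment mass | $Q_C$ | $Q_E$ | $Q_{B_0}$ | $Q_{B_1}$ |
|---|---|---|---|---|---|---|---|
| $z_0$ | 0 | $5/8$ | $5/8-\delta$ | $0$ | $\theta$ | $24\epsilon/5$ | $12\epsilon/(5-8\delta)$ |
| $z_1$ | 1 | $1/4$ | $1/8$ | $1-s$ | $\theta$ | $\epsilon$ | $\epsilon$ |
| $z_2$ | 1 | $1/8$ | $1/4+\delta$ | $1-s'$ | $r^2\theta$ | $2\epsilon^2$ | $r\epsilon^2/(2+8\delta)$ |

The label is zero until $C$ appears. In arm $d$, call a history *critical* if it consists of one $B_d$ and any number of $E$ answers, in any order. The value of another call at a critical history decreases to $c_*$ with its length. Each arm therefore has a cutoff that grows without bound as $c\downarrow c_*$. The factor $r$ in the last entry makes the two cutoffs advance alternately. Each advance recovers some missed positives and puts that arm's mean ahead of the other.

**Corollary 3.2** (A cap linear in the number of cycles). *For this population there is a constant $T_0$ such that, for every $N$, each cap $T\ge N+T_0$ preserves uniqueness, the signs, and the strict accuracy increases at $c_0,\ldots,c_{2N}$.*

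**Proposition 3.3** (Three types are necessary). *Suppose $\delta>0$ and the law of the type given $X$ is the same in both arms. Then every optimal policy at every price has $\Delta_\tau\ge0$. In particular, a population with only two types never reverses.*

The proposition allows both decoding and stopping to use treatment.

## 4 THE EXACT RANGE OF REVERSIBLE EFFECTS

The restriction $\delta\le s/100$ disappears when a few more types are allowed. The reason is a general transfer principle.

**Theorem 4.1** (One reversal gives infinitely many). *Suppose a population in $\mathcal P_s$ has true effect $\delta'>0$ and $\Delta(c)<0$ at some $c<1/2$. Then, for every $0<\delta\le\delta'$, the class $\mathcal P_s$ contains a shared cycling population with true effect $\delta$. It is anchored if the original is anchored. If the original arms have $n_0$ and $n_1$ types, it has at most $n_0+n_1+10$.*

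The proof dilutes the original population until its released effect vanishes at a suitable price, and then adds a small oscillating component. The original path may itself jump infinitely often near that price. We choose a point where it is differentiable and make the added oscillation decay more slowly than linearly, so that the oscillation determines the sign.

Let $\delta_A(s)$ be the supremum of the true effects of anchored populations in $\mathcal P_s$ that have $\Delta(c)<0$ at some price.

**Theorem 4.2** (Sharp threshold for infinitely many cycles). *Fix $s\in(0,1/2)$ and $\delta>0$.*

*(a) The class $\mathcal P_s$ contains a cycling population with true effect $\delta$ if and only if*
$$\delta<\min\{2s,1/2\}.$$
*Below this threshold the population can be shared, with $\Delta_1>0$ and at most 14 types. At or above it, no stopping policy releases a negative effect.*

*(b) If $\delta<\delta_A(s)$, the population can be shared and anchored. Moreover,*
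$$\frac{s+2s^2}{1+s+2s^2}\ \le\ \delta_A(s)\ \le\ \min\{s+4s^{3/2},\,2s,\,1/2\}.\tag{2}$$
*When $\delta$ is below the left side, 28 types suffice.*

The left side of (2) exceeds $s$, so every $\delta\le s$ admits infinitely many anchored cycles. The bounds also give $\delta_A(s)/s\to1$ as $s\to0$ and $\delta_A(s)\to1/2$ as $s\to1/2$.

For example, take $s=.4$. A true effect of $.41$ can be measured exactly by the first call and then reversed infinitely often. The illustration in Anonymous (2026) has three cycles and a true effect of $.02$ at the same $s$.

## 5 THE SIZE AND LOCATION OF REVERSALS

Each movement of the effect along the price path requires a proportional gain in accuracy.

**Proposition 5.1** (Accuracy controls variation). *For every population in $\mathcal P_s$ and all $c>c'>0$,*
$$|\Delta(c')-\Delta(c)|\le\frac6\eta\,\{\mathrm{Acc}(c')-\mathrm{Acc}(c)\}.$$
*Hence $\Delta$ has total variation at most $6s/\eta$.*

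Infinitely many cycles must therefore shrink. To measure how many can be large, let $a_N(s)$ be the supremum of the true effects $\delta$ of anchored populations in $\mathcal P_s$ that have prices $c_0>\cdots>c_{2N}$ with unique optima and $(-1)^j\Delta(c_j)\ge\delta$. Every wrong report is then at least as large in magnitude as the true effect.

**Theorem 5.2** (Sharp order of full size cycles). *For every $s\in(0,1/2)$ and $N\ge1$,*
$$\frac{e^{-9}}2\cdot\frac{s}{1+N\eta}\ \le\ a_N(s)\ \le\ \frac52\cdot\frac{s}{1+N\eta}.$$
*The lower bound is attained by shared populations.*

For fixed $s$, the true effect thus needs to decay only as $1/N$, even for reversals of full size. The wrong sign can also occupy wide price windows.

**Proposition 5.3** (Prescribed windows). *Let $0<q_1<\cdots<q_{2N}\le1/4$, and let $\delta>0$ satisfy $\delta\{1+(2/s)\sum_i1/q_i\}<1$. There is an anchored shared population in $\mathcal P_s$ with true effect $\delta$ whose optimum is unique at every price other than the $q_i$. Its effect is $-\delta$ on each interval $(q_{2j-1},q_{2j})$ and $\delta$ outside the closures of these intervals.*

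**Scope.** These are existence results and worst case bounds for an oracle decoder. They do not estimate how often deployed systems reverse. The constructions with infinitely many cycles rely on an exact balance at the limiting price. The upper bounds assume that the posterior conditions on treatment, as in Section 2. We do not determine $\delta_A(s)$ exactly for fixed $s$, or the best constants in Theorem 5.2.

## REFERENCES

Anonymous. Accuracy-optimal stopping can reverse treatment effect estimates from LLM labels. Submitted to ICLR 2027, 2026.

K. J. Arrow, D. Blackwell, and M. A. Girshick. Bayes and minimax solutions of sequential decision problems. *Econometrica*, 17:213–244, 1949.

I. Bross. Misclassification in 2×2 tables. *Biometrics*, 10:478–486, 1954.

L. Chen, J. Davis, B. Hanin, P. Bailis, I. Stoica, M. Zaharia, and J. Zou. Are more LLM calls all you need? Towards the scaling properties of compound AI systems. *Advances in Neural Information Processing Systems*, 37, 2024.

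Y. S. Chow and H. Robbins. A martingale system theorem and applications. *Proceedings of the Fourth Berkeley Symposium*, 1:93–104, 1961.

Y. S. Chow, H. Robbins, and D. Siegmund. *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

E. Ekström and Y. Wang. Bayesian sequential composite hypothesis testing in discrete time. *ESAIM: Probability and Statistics*, 26:265–282, 2022.

G. Forman. Quantifying counts and costs via classification. *Data Mining and Knowledge Discovery*, 17:164–206, 2008.

D. Gonçalves. Sequential sampling equilibrium. Working paper, 2022.

J. Huang, W. Ma, and Z. Zhou. Optimal Bayesian stopping for efficient inference of consistent LLM answers. arXiv:2602.05395, 2026.

Y. Liu. When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. arXiv:2605.05592, 2026.

## A RELATED WORK

Anonymous (2026) introduced the model and the question. We also take from that paper the use of mirrored arms, the idea that two stopping thresholds can advance out of step, and a channel whose answers either reveal the truth or say nothing. The gap between classification accuracy and prevalence estimation is older (Forman, 2008). Ekström & Wang (2022) and Huang et al. (2026) study Bayesian stopping rules, without considering a contrast between populations.

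Chen et al. (2024) show that majority vote accuracy need not be monotone in the number of calls. Liu (2026) classifies these accuracy curves through moments of a signed measure. That work proves finite total variation and gives an example with infinitely many direction changes, using infinitely many types on both sides of chance. Here there are finitely many types, all better than chance, and accuracy only increases. Lemma D.2 also uses signed moments, in our case to prescribe Bayes labels along an optimal price path.

Proposition 3.3 combines the attenuation argument of Bross (1954) with the convexity argument of Arrow et al. (1949). Its intermediate step, that optimal sequential choice is monotone in the prior, is a known phenomenon (see Gonçalves, 2022). We prove the version needed here.

## B PROOFS FOR THE PRICE PATH

*Proof of Lemma 2.1.* For a history $h$ of positive probability, comprising the arm and $t$ answers, put
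$$K_c(h)=\sup_{\tau>t}\mathbb E[U_t-U_\tau-c(\tau-t)\mid h].$$
Then
$$\gamma_t-c\le K_c(h)\le U_t-c.\tag{3}$$
The rewards $-U_t-c(t-1)$ are integrable, bounded above, and tend to $-\infty$. For such rewards, stopping the first time that the current reward is at least the continuation value is optimal (Chow et al., 1971, Chapter 4). This rule is $\tau_c$, the first time that $K_c\le0$. Its value is finite, so its mean is finite. Every optimum must continue at reached histories with $K_c>0$ and stop at those with $K_c<0$, since otherwise a change at that history would improve it.

As a function of $c$, $K_c(h)$ is finite, convex, and strictly decreasing. It is therefore continuous and has at most one zero. There are countably many histories, which gives uniqueness outside a countable set. Monotonicity of $K_c$ gives that of $\tau_c$, and (3) gives $\tau_c=1$ for $c\ge1/2$. On each path, the finitely many inequalities $K_c>0$ before $\tau_c$ persist at slightly higher prices. Dominated convergence then gives right continuity of $\Delta$.

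Finally, let $\tau\ne\tau'$ be unique optima at $c>c'$, with or without a cap. Put $g=\Pr(G_{\tau'}=X)-\Pr(G_\tau=X)$ and $m=\mathbb E(\tau'-\tau)$. Strict optimality gives $c'm<g<cm$. Hence $m>0$ and $g>0$. □

*Proof of Lemma 2.2.* Optional sampling gives
$$J_c(\tau)=J_c(1)+\mathbb E\sum_{t=1}^{\tau-1}(\gamma_t-c).$$
On each path the summands are first positive and then negative, so only the stated rule maximizes the sum. Under a cap, only its truncation does. The rule has finite mean because $c\,\mathbb E(\tau-1)\le\mathbb E\sum_{t\ge1}\gamma_t\le1/2$. □

*Proof of Proposition 5.1.* Write $\tau=\tau_c\le\tau'=\tau_{c'}$, $F=\{G_\tau\ne G_{\tau'}\}$, and $g=\mathrm{Acc}(c')-\mathrm{Acc}(c)$. Optimality of $\tau'$ gives
$$g\ge c'\,\mathbb E(\tau'-\tau)\ge c'\Pr(F).$$
At time $\tau'$ we have $K_{c'}\le0$, so (1) and (3) give $U_{\tau'}\le s+c'$. Conditioning on $\mathcal F_{\tau'}$,
$$g=\mathbb E[\mathbf 1_F(1-2U_{\tau'})]\ge(\eta-2c')\Pr(F).$$
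Twice the first bound plus the second gives $3g\ge\eta\Pr(F)$. Now use $|\Delta_{\tau'}-\Delta_\tau|\le2\Pr(F)$. By (1), the accuracy gains along any decreasing price sequence sum to at most $s$. □

## C PROOFS FOR THE THREE TYPE POPULATION

*Proof of Theorem 3.1.* Note that $\delta<1/200$. Restrict $r\in(0,1)$ to the compact interval on which
$$7\delta\le s(1-r^2)\le9\delta.\tag{4}$$
All requirements that $\epsilon$ be small hold uniformly on this interval.

**Admissibility and anchoring.** At $\epsilon=0$ we have $Q_A(z_0)=1-s$ and $Q_A(z_2)=s(1-r^2)-(s-s')$, where $0<s-s'<4\delta$. Thus, for small $\epsilon$,
$$Q_A(z_0)>1/2,\qquad Q_A(z_1)=0,\qquad 0<Q_A(z_2)<9\delta.$$
The population lies in $\mathcal P_s$, and its prevalences are $3/8$ and $3/8+\delta$.

Before any $C$, let $x$ and $y$ be the posterior odds of $z_1$ and $z_2$ against $z_0$. Initially,
$$(x,y)=\Big(\frac25,\frac15\Big)\ \text{in control},\qquad (x,y)=\Big(\frac1{5-8\delta},\frac{2+8\delta}{5-8\delta}\Big)\ \text{in treatment}.$$
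In both arms, $x+y<1$ and $y<5/12$. The answers $A,E,B_0,B_1$ multiply $x$ by $0,\ 1,\ 5/24,\ (5-8\delta)/12$, respectively. They multiply $y$ by a number below $18\delta$, by $r^2$, and by two numbers of order $\epsilon$. Neither odds can increase, so the label is one exactly when $C$ has appeared. The first call has the same false negative mass in both arms, because $s/8=(1/8+\delta)s'$. Hence $\Delta_1=\delta$.

**The optimal policies.** After a $C$, the gain is zero. Before a $C$, it is the probability that the next answer is $C$:
$$\gamma(x,y)=\frac{(1-s)x+(1-s')y}{1+x+y}.$$
On $x+y<1$ we have $\gamma<1/2<1-s\le1-s'$, so $\gamma$ is strictly increasing in both arguments. Thus $\gamma_t$ is nonincreasing on every path. Put $p_k=\gamma(1/12,\epsilon r^k/12)$ for $k\ge0$. Then $p_k$ decreases strictly to $c_*$, and $p_0=c_*+O(\epsilon)$. For small $\epsilon$, the histories without $C$ fall into four classes.

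1. The history contains $A$. Then $x=0$ and $\gamma\le y<(5/12)(18\delta)<3/80<1/26<c_*$.
2. It contains no $A$, and it has at least two $B$ answers or is a treatment history containing $B_0$. Then $x\le5/72$ and $y=O(\epsilon)$, so $\gamma\le5(1-s)/77+O(\epsilon)<c_*$.
3. It consists of $E$ answers only, or is a control history with one $B_1$ and otherwise $E$. Then $x>1/7$, so $\gamma>(1-s)/8>p_0$.
4. It is critical in arm $d$, with length $t$. Then $x=1/12$ and $y=\epsilon r^{2t-2+d}/12$, so $\gamma=p_{2t-2+d}$.

Let $\tau_*$ be the rule that stops at the first $C$ or on entering class 1 or 2. For $c\in(p_k,p_{k-1})$, Lemma 2.2 gives a unique optimum. It follows $\tau_*$, except that in arm $d$ it also stops at critical histories of length at least
$$h_d=1+\lceil(k-d)/2\rceil.$$

**Centering the limit.** Let $\Delta_*(\epsilon,r)$ be the effect of running $\tau_*$ and releasing one exactly when $C$ has appeared. A positive record avoids $C$ for $t$ calls with probability at most $s^t$. Hence $\Delta_*$ is a uniformly convergent sum of continuous functions of $(\epsilon,r)$, including at $\epsilon=0$.

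At $\epsilon=0$, in either arm, $z_1$ receives label one almost surely and $z_2$ does so with probability $(1-s')/(1-r^2s)$. Therefore
$$\Delta_*(0,r)=-\frac18+\Big(\frac18+\delta\Big)\frac{1-s'}{1-r^2s}=\frac{8\delta-s(1-r^2)}{8(1-r^2s)}.$$
This has opposite strict signs at the endpoints of (4). Fix $\epsilon>0$ small enough to retain these signs and all the preceding inequalities. By the intermediate value theorem, we can then fix $r$ with $\Delta_*(\epsilon,r)=0$. The population is now fixed.

**Alternation.** With cutoff $h$, a record of type $z_1$ is stopped at a critical history with probability
$$h\epsilon\theta^{h-1}+\frac{\epsilon\theta^h}{1-\theta}.$$
The first term places $B_d$ among the first $h$ answers, and the second places it later. From such a history, $\tau_*$ waits for the first answer other than $E$, which is $C$ with probability $(1-s)/(1-\theta)$. For $z_2$, the probability of a critical stop is $O(h(r^2\theta)^h)$.

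The mass of $z_1$ in arm $d$ is $(2-d)/8$. Relative to $\tau_*$, cutoff $h$ therefore lowers that arm's mean by
$$(2-d)\,b\,h\theta^{h-1}(1+o(1))\quad\text{as }h\to\infty,\qquad b=\frac{\epsilon(1-s)}{8(1-\theta)}.$$
Put $h=h_1=1+\lfloor k/2\rfloor$. We have $h_0=h$ for even $k$ and $h_0=h+1$ for odd $k$. Since $\Delta_*=0$, for $c\in(p_k,p_{k-1})$,
$$\Delta(c)=b\,h\theta^{h-1}\times\begin{cases}1+o(1),&k\text{ even},\\ 2\theta-1+o(1),&k\text{ odd}.\end{cases}\tag{5}$$
As $\theta<1/2$, the signs alternate from some odd $k_0$ onward, beginning negative. Take $c_0=1$, and for $j\ge1$ take $c_j$ in the interval with $k=k_0+j-1$. □

*Proof of Corollary 3.2.* By Lemma 2.2, the unique capped optimum is $\tau_c\wedge T$. A history that continues past $T$ has at most one answer other than $E$. Hence $\Pr(\tau_c>T)\le2T\theta^{T-1}$. For $T\ge h$, truncation changes the effect by at most
$$4T\theta^{T-1}\le4(1+T-h)\theta^{T-h}\cdot h\theta^{h-1}.$$
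By (5), $|\Delta(c)|/(h\theta^{h-1})$ is bounded away from zero for $k\ge k_0$. The sign is therefore preserved once $T-h$ exceeds a constant. At $c_1,\ldots,c_{2N}$ we have $h\le N+k_0+1$. Lemma 2.1 gives the accuracy increases. □

*Proof of Proposition 3.3.* Let $\pi_0<\pi_1$ be the prevalences. If $\pi_0=0$ or $\pi_1=1$, one arm has a constant correct label and the claim is immediate. Otherwise both arms have the same possible answer histories. At each history, the treatment posterior is strictly larger, unless both posteriors are zero or both are one. In those two cases, both arms stop with the same label.

Fix any other history, and regard the posterior $S$ as a variable. The law of future answers given $X$ is common to both arms, so each continuation plan, including its choice of label, has value affine in $S$. Let $W(S)$ be the best value among continuing and releasing zero. It is convex, and $W(1)<1$. Thus $W(S)\le S$ implies $W(S')<S'$ for every $S'>S$. If releasing one is optimal in control, it is therefore the only optimal action in treatment. Symmetrically, if releasing zero is optimal in treatment, it is the only optimal action in control.

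Run the two arms' optimal policies on the same answers. At the earlier release time, these implications exclude the outcome in which control releases one and treatment releases zero. The true and false positive rates thus satisfy $t_1\ge t_0$ and $f_1\ge f_0$, and
$$\Delta_\tau=\pi_1t_1+(1-\pi_1)f_1-\pi_0t_0-(1-\pi_0)f_0\ge\delta(t_0-f_0).$$
Within control, $\mathrm{Cov}(X,G_\tau)=\mathrm{Cov}(S_\tau,G_\tau)\ge0$, so $t_0\ge f_0$. Finally, a two type population with $\delta>0$ has one type for each truth and so satisfies the hypothesis. □

## D BLOCKS WITH SEPARATE ALPHABETS

A *block* is a law on types with its own alphabet. Write $\pi$ for its prevalence and $\beta(c)=\mathbb E[G_{\tau_c}-X]$ for its bias when it is labeled alone. Thus $\beta(1)$ is its first call bias. The two *pure blocks* each have one type, positive or negative, that always answers correctly.

**Lemma D.1** (Assembling blocks). *Given finitely many blocks and weights with $\sum_jv_j=0$ and $\sum_j|v_j|<2$, there is a shared population with*
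$$\delta=\sum_jv_j\pi_j,\qquad\Delta(c)=\delta+\sum_jv_j\beta_j(c).$$
*Its optimum is unique whenever every block's optimum is unique.*

*Proof.* Give block $j$ mass $\max\{v_j,0\}+\zeta$ in treatment and $\max\{-v_j,0\}+\zeta$ in control. The hypotheses allow a common $\zeta>0$ that makes both totals one. The first answer identifies the block. After it, the decision problem is that of the block alone. □

To insert a block *centered* with weight $v$ means to also add $-v\pi$ and $-v(1-\pi)$ to the weights of the pure positive and pure negative blocks. This leaves $\sum_jv_j$ and $\delta$ unchanged, adds $v\beta(c)$ to $\Delta(c)$, and adds at most $2|v|$ to $\sum_j|v_j|$.

**Erasure blocks.** For $0<\theta\le2s$, type $(x,\theta)$ gives an answer revealing its truth $x$ with probability $1-\theta$. Otherwise it picks uniformly between two erasure answers with opposite semantic labels. Its semantic error is $\theta/2\le s$. For a block of such types with masses $w(x,\theta)$, put
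$$m_x(t)=\sum_\theta w(x,\theta)\theta^t,\qquad M_t=m_0(t)+m_1(t),\qquad e_t=\min\{m_0(t),m_1(t)\}.$$
The gain is zero after a revealing answer. After $t$ erasures it is
$$\gamma_t=(e_t-e_{t+1})/M_t.\tag{6}$$
*Cutoff $h$* stops at the first revealing answer or at call $h$. Its bias is $e_h$ if $m_1(h)>m_0(h)$, $-e_h$ if $m_1(h)<m_0(h)$, and zero if $h=\infty$. By Lemma 2.2, it is uniquely optimal when (6) exceeds $c$ for $t<h$ and is below $c$ for $t\ge h$.

A *simple block* $(u,\theta)$, with $0<u<1/2$, has masses $1-u$ and $u$ on $(0,\theta)$ and $(1,\theta)$. Its gain after erasures is constantly $u(1-\theta)$. Its bias is $-u\theta$ above that price and zero below it.

**Lemma D.2** (Prescribed labels along the price path). *Let $0<\theta_-<\theta_+\le2s$, $L\ge1$, and $I=((1-\theta_+)/2,(1-\theta_-)/2)$. There are prices $q_1>\cdots>q_L$ in $I$ and numbers $e_1,\ldots,e_L$ with $\theta_-^h<2e_h<\theta_+^h$ that have the following property. For every $\sigma\in\{-1,1\}^L$, there is an erasure block with $2L+2$ types and prevalence $1/2$ such that $\beta(q_h)=\sigma_he_h$. Its bias is $\sigma_1e_1$ for $c\ge\sup I$ and zero for $c\le\inf I$. Its optimum is unique at all these prices.*

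*Proof.* Choose distinct $\theta_0,\ldots,\theta_L\in(\theta_-,\theta_+)$. Put $\sigma_0=0$ and solve the Vandermonde system $\sum_ja_j\theta_j^t=\sigma_t$ for $0\le t\le L$. Give $(1,\theta_j)$ mass $1/(2L+2)+\epsilon a_j$ and $(0,\theta_j)$ mass $1/(2L+2)-\epsilon a_j$. We use one small $\epsilon>0$ for all $2^L$ patterns.

The prevalence is $1/2$, and $M_t=(L+1)^{-1}\sum_j\theta_j^t$. For $1\le t\le L$, we have $m_1(t)-m_0(t)=2\epsilon\sigma_t$ and $e_t=M_t/2-\epsilon$. These $e_t$ do not depend on $\sigma$ and satisfy the stated bounds for small $\epsilon$.

For every $t$, $|m_1(t)-m_0(t)|\le2\epsilon(L+1)M_t\max_j|a_j|$. Hence, uniformly in $t$,
$$\gamma_t=g_t+O(\epsilon),\qquad g_t=\tfrac12(1-M_{t+1}/M_t).$$
The strict Cauchy–Schwarz inequality $M_t^2<M_{t-1}M_{t+1}$ gives $g_0>g_1>\cdots$. All the $g_t$ lie in a compact subinterval of $I$. Put $q_h=(g_{h-1}+g_h)/2$. For small $\epsilon$, the unique optimum is cutoff $h$ at $q_h$, cutoff one above $I$, and cutoff $\infty$ below $I$. □

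## E PROOFS FOR THE RANGE OF REVERSIBLE EFFECTS

Every policy satisfies
$$\Delta_\tau\ge\max\{\delta-2s,\ 2\delta-1\}.\tag{7}$$
The first bound follows from (1), since $|\Delta_\tau-\delta|\le2\Pr(G_\tau\ne X)$. For the second, apply $G_\tau\le2S_\tau$ in control and $1-G_\tau\le2(1-S_\tau)$ in treatment. With arm prevalences $\pi_0,\pi_1$, this gives $\Delta_\tau\ge1-2(1-\pi_1)-2\pi_0=2\delta-1$.

### E.1 From one reversal to infinitely many

*Proof of Theorem 4.1.* Let $f$ be the original effect path. By right continuity, it is negative on an interval in $(0,1/2)$ immediately to the right of the given price. It has bounded variation by Proposition 5.1, so it is differentiable almost everywhere. Choose a point of differentiability $c_*$ in that interval, and put $a=-f(c_*)>0$. Then
$$f(c)+a=O(c-c_*)\quad\text{as }c\downarrow c_*.\tag{8}$$

**Dilution.** Make the two original arms into blocks by giving them separate copies of the alphabet. Put $\lambda=\delta/(\delta'+a)$. Assign weights $\lambda$ and $-\lambda$ to the treatment and control blocks, and $\lambda a$ and $-\lambda a$ to the pure positive and pure negative blocks. Their absolute sum is $2\lambda(1+a)$. This is below two because $\delta\le\delta'$, and $\delta'<1/2$ by (7). Lemma D.1 gives true effect $\delta$ and released effect $\lambda\{f(c)+a\}$.

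**The oscillating component.** Choose $\theta\in(0,s]$ so small that $u=c_*/(1-\theta)<1/2$, and fix $0<\kappa<1-2u$. For $i=0,1$, let block $O_i$ have masses
$$\frac{1-u}{Z_i},\ \frac u{Z_i},\ \frac{\kappa\theta^i}{Z_i}\quad\text{on}\quad(0,\theta),\ (1,\theta),\ (1,\theta^3),\qquad Z_i=1+\kappa\theta^i.$$
Its label after erasures is always zero. By (6), its gain after $t$ erasures is $\phi(\kappa\theta^{2t+i})$, where
$$\phi(y)=\frac{c_*+(1-\theta^3)y}{1+y}$$
is strictly increasing. For $k\ge3$, put $I_k=(\phi(\kappa\theta^k),\phi(\kappa\theta^{k-1}))$. On $I_k$, the optimal cutoff is $h_i=\lceil(k-i)/2\rceil$, and
$$Z_i\beta_i(c)=-\theta^{h_i}(u+\kappa\theta^{2h_i+i}).$$

Let $O_2$ be a simple block $(u',\theta)$ with $u<u'<1/2$. Its first call bias is nonzero, and its bias vanishes on $I_k$ for large $k$. Define
$$\omega(c)=-2Z_0\beta_0(c)+Z_1\beta_1(c)+v\beta_2(c).$$
The choice of $v$ makes $\omega(1)$ any prescribed number. Take $\omega(1)=0$. Whatever $v$ is, on $I_k$ as $k\to\infty$,
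$$\omega(c)=u\,\theta^{\lfloor k/2\rfloor}\times\begin{cases}1+o(1),&k\text{ even},\\ 2\theta-1+o(1),&k\text{ odd}.\end{cases}\tag{9}$$

**Combination.** Insert $O_0,O_1,O_2$ centered, with weights $-2\epsilon Z_0$, $\epsilon Z_1$, and $\epsilon v$. For small fixed $\epsilon>0$, Lemma D.1 still applies. The true effect remains $\delta$, and
$$\Delta(c)=\lambda\{f(c)+a\}+\epsilon\,\omega(c).\tag{10}$$
On $I_k$ we have $c-c_*=O(\theta^k)$, so the first term is $O(\theta^k)$ by (8). By (9) and $\theta<1/2$, the sign of $\Delta$ throughout $I_k$ is $(-1)^k$ for all large $k$. Each $I_k$ contains a price with a unique optimum, so the population is cycling.

If the original is anchored, (10) gives $\Delta_1=\lambda(\delta'+a)=\delta$. The added blocks contain $2+3+3+2=10$ types. □

### E.2 The thresholds

*Proof of Theorem 4.2(a).* Necessity follows from (7). For sufficiency, put $p=(1-\delta)/2$. The condition $\delta<\min\{2s,1/2\}$ is equivalent to $p+\min\{s,p\}>1/2$. Choose $\nu\in(0,1)$ with $p+\nu\min\{s,p\}>1/2$.

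Let $A,B$ have semantic label zero and $C$ have semantic label one. In control, a positive type of mass $p$ answers $B$ with probability $s$ and $C$ otherwise. A negative type of mass $1-p$ has
$$(1-p)Q_B=\nu ps,\qquad(1-p)Q_C=\nu\min\{(1-p)s,\ p(1-s)\},$$
and otherwise answers $A$. These two masses sum to $\nu\min\{s,p\}<1-p$, and $Q_C\le s$, so the type is admissible. Treatment mirrors control, complementing truths and semantic labels on a separate alphabet. The true effect is $1-2p=\delta$.

In control, the first posterior is zero after $A$ and at least $1/(1+\nu)>1/2$ after $B$ or $C$. By (3), immediate release is optimal at every price above $\nu/(1+\nu)$, which is below $1/2$. Its effect is $1-2(p+\nu\min\{s,p\})<0$.

Apply the construction of Theorem 4.1 from such a price, taking $\omega(1)=1$. Here $f(1)=f(c_*)=-a$, so (10) gives $\Delta_1=\epsilon>0$. There are at most $2+2+10$ types. □

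*Proof of Theorem 4.2(b).* An anchored population with positive true effect can have $\Delta(c)<0$ only at $c<1/2$. The first assertion therefore follows from Theorem 4.1.

**Lower bound.** Fix a positive $\delta''$ below the left side of (2), and a small $\zeta>0$. Take the block of Lemma D.2 with $L=2$, $\sigma=(-1,1)$, and $(\theta_-,\theta_+)=(2s-\zeta,2s)$. Its bias is $-e_1$ at the first call and $e_2$ at a price $q_2>\eta/2$.

Take also the mirror of the simple block $(1/2-\zeta,2s)$. Its gain is below $\eta/2$, so its bias is $b=s(1-2\zeta)$ both at the first call and at $q_2$. Mix the two blocks in proportions $b:e_1$. The mixture has first call bias zero. As $\zeta\to0$, its prevalence tends to $1/2$, and its bias at $q_2$ satisfies
$$\frac{b(e_1+e_2)}{b+e_1}\longrightarrow\frac{s+2s^2}2.$$

Let control place mass $1-\delta''$ on this mixture and $\delta''$ on the pure negative block, and let treatment mirror it. This population is anchored and has nine types per arm. Its true effect tends to $\delta''$, while
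$$\Delta(q_2)\longrightarrow\delta''-(1-\delta'')(s+2s^2)<0.$$
This proves the lower bound. Choosing $\delta''>\delta$ and applying Theorem 4.1 gives at most 28 types.

**Upper bound.** Let $\tau$ be optimal at price $c$. Condition on a first history with $U_1=u$ and on $\tau>1$, assuming this has positive probability. Let $\bar e$ be the conditional final error. We claim that
$$\bar e\le4\sqrt s\,u.\tag{11}$$
Comparison with stopping gives $\bar e+c\le u$. This settles $s\ge1/16$, so assume $s<1/16$. Consider any other continuation with error $e'$ and $m\ge1$ expected calls, using any decoder. Optimality and $c\le u$ give
$$\bar e\le e'+u(m-1).\tag{12}$$
Following the semantic label of one fresh answer gives $\bar e\le s$. This proves (11) when $u\ge\sqrt s$.

For $u<\sqrt s$, put $\rho=s/(1-s)$ and $k=1+\lceil\log u/\log\rho\rceil$, so that $\rho^k\le u\rho$. Count fresh semantic disagreements with $G_1$ minus agreements. Keep $G_1$ if this walk reaches $-1$ first, and change it if the walk reaches $k$ first. Conditional on the type, the gambler's ruin bound and Wald's identity give the following.

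- If $G_1$ is correct, the error is at most $\rho^k$ and the mean duration is at most $1/\eta$.
- If $G_1$ is wrong, the error is at most $\rho$ and the mean duration is at most $k/\eta$.

Thus (12) yields
$$\frac{\bar e}u\le2\rho+\frac{2s+u(k-1)}\eta.$$
Since $\rho\le\sqrt s<1/4$ and $u\log(1/u)$ increases on $(0,1/4)$,
$$u(k-1)\le u+\frac{u\log(1/u)}{\log(1/\rho)}\le2\sqrt s.$$
Using $s<1/16$, we obtain $\bar e/u\le(8/15+20/7)\sqrt s<4\sqrt s$, which proves (11).

An error lowers the contrast when the label differs from $D$, and raises it otherwise. Anchoring and (1) therefore give
$$\mathbb E[U_1;\,G_1\ne D]=\mathbb E[U_1;\,G_1=D]\le s/2.$$
On $\{G_1\ne D\}$, the final error mass is at most $s/2$, because $U_t$ is a supermartingale. On $\{G_1=D\}$, a final label different from $D$ requires $\tau>1$. By (11), such errors have mass at most $4\sqrt s\cdot s/2$. Hence
$$\delta-\Delta_\tau\le2\Pr(G_\tau\ne X,\ G_\tau\ne D)\le s+4s^{3/2}.$$
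Together with (7), this proves the upper bound in (2). □

## F PROOFS FOR THE SIZE AND LOCATION OF REVERSALS

*Proof of Proposition 5.3.* Give the pure positive and pure negative blocks weights $\delta$ and $-\delta$. For each $i$, put $u_i=q_i/(1-s)<1/2$ and insert the simple block $(u_i,s)$ centered, with weight $v_i=(-1)^{i+1}2\delta/(u_is)$. The absolute weights sum to at most $2\delta+(4\delta/s)\sum_i1/q_i<2$. Away from the $q_i$, Lemma D.1 gives a unique optimum and
$$\Delta(c)=\delta+2\delta\sum_{i=1}^{2N}(-1)^i\mathbf 1\{c>q_i\}.$$
This is the required path, and $\Delta(1)=\delta$. □

*Proof of Theorem 5.2.* Each of the $2N$ changes has size at least $2\delta$, so Proposition 5.1 gives $N\eta\delta\le3s/2$. An effect at most $-\delta$ also forces $\delta\le s$, by (7). Adding these inequalities gives the upper bound.

If $s\le1/4$, apply Proposition 5.3 with all $q_i\in[1/8,1/4]$ and $\delta=s/(33N)$. Its hypothesis holds because $\delta(1+32N/s)<1$. Since $\eta\ge1/2$, we have $\delta\ge s/\{66(1+N\eta)\}$, which exceeds the claimed lower bound.

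If $s>1/4$, put $n=\lceil1/\eta\rceil$ and $M=\lceil N/n\rceil\le1+N\eta$. Choose $M$ disjoint subintervals of $(1-3\eta/2,\,1-\eta)$. On each, apply Lemma D.2 with $L=2n+1$ to the patterns $\sigma_h=(-1)^{h+1}$ and $\sigma_h\equiv1$. Give the two resulting blocks weights $1/(2M)$ and $-1/(2M)$, respectively. Give the pure blocks weights $\pm\delta$, where $\delta=e^{-9}/(4M)$. The absolute weights sum to $1+2\delta<2$, so Lemma D.1 gives a shared population with true effect $\delta$.

The biases within a pair cancel outside that pair's price interval. In particular, the population is anchored. The price intervals are disjoint, so at a pair's price $q_h$ the optimum is unique and
$$\Delta(q_h)=\begin{cases}\delta,&h\text{ odd},\\ \delta-e_h/M,&h\text{ even}.\end{cases}$$
We have $2n\le3/\eta$, and $1-x\ge e^{-2x}$ on $[0,3/4]$. For even $h\le2n$, it follows that $2e_h>(1-3\eta/2)^{2n}\ge e^{-9}$, and hence $\Delta(q_h)\le-\delta$.

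Taking the pairs in decreasing price order gives $nM\ge N$ cycles. Finally, $s<1/2$ and $M\le1+N\eta$ give $\delta\ge e^{-9}s/\{2(1+N\eta)\}$. □
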